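\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\slice}[1]{\langle #1\rangle}

\title{Learning Deep Pyramidal Rectified Neural Networks\\ in Polynomial Time}
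\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction problem for deep ReLU networks: from Gaussian inputs in $\R^d$ and the labels in $\R^m$ that an unknown network assigns to them, find the weights of every layer. Bakshi, Jayaram and Woodruff solved this problem in polynomial time for one hidden layer. We give a polynomial time algorithm for any constant number of hidden layers. It makes no queries, and the weights need not be random, sparse or incoherent.

The algorithm applies to every network of decreasing widths that meets deterministic conditions with constant parameters. The matrices must have bounded norm and remain well conditioned when columns are deleted, the units must be active with constant probability, and each unit must have a constant average effect on the output. Under mean-zero label noise we recover all weights and biases to error $\eps$ in time $\poly(d,m,1/\eps)$, for $\eps$ as small as exponential in the width. Without noise we recover rational weights exactly. The degree of the polynomial depends on the depth and the conditioning. Our main tool is a family of vector fields that move one hidden unit through zero while preserving the sign of every other unit.
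\end{abstract}

\section{Introduction}

Neural networks owe much of their power to depth, but most algorithms that provably recover weights from random examples stop at one hidden layer. These algorithms rely on the hidden units seeing a Gaussian, or at least symmetric, input, so that the moments of the data have a closed form. A second hidden layer sees the output of the first. That distribution is singular, its coordinates are dependent, and it is itself determined by unknown weights.

Bakshi, Jayaram and Woodruff \cite{BJW} state the reconstruction problem for networks of any depth with vector-valued labels, and solve it for one hidden layer. Their algorithm exploits the sign patterns of rectified units, and it is exact when there is no noise. In this work we show that sign patterns and vector-valued labels also make deep networks tractable.

Let $f(t)=\max\{t,0\}$, applied coordinate-wise. A network with $L$ hidden layers of widths $k_1,\dots,k_L$ computes
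\[
h^0=x\in\R^d,\qquad s^\ell=\W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=f(s^\ell),\qquad F(x)=\U h^L\in\R^m .
\]
We write $s_j$ for the pre-activation of a hidden unit $j$ and $w_j$ for its row of weights. Positive scalings pass through $f$, so we take every $w_j$ to be a unit vector. The learner receives independent examples $(x,y)$ with
\[
x\sim\mathcal N(0,\mathbb I_d),\qquad \E[y\mid x]=F(x),\qquad \E\big[\,|y-F(x)|^2\mid x\big]\le\sigma^2 .
\]
It must find all of $\W^\ell,b^\ell,\U$, up to a permutation of the units in each layer. Throughout, $p=d+m$ and $k=\min_{1\le\ell\le L}k_\ell$.

\subsection{Our Contributions}

\paragraph{Regular Networks.}
Full rank alone does not make deep networks learnable \cite{DSVa}, so we begin by describing our class. For a matrix $\M$, let $\sigma_{\min}(\M)=\min_{|u|=1}|\M^Tu|$, and let $\M_S$ consist of the columns indexed by $S$.

\begin{definition}\label{def:regular}
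Let $0<\alpha<1$ and $\kappa\ge1$. A network is \emph{$(\alpha,\kappa)$-regular} if the following hold.
\begin{itemize}
\item[(R1)] \emph{Norms.} Every $\W^\ell$ and $\U$ has spectral norm at most $\kappa$, and $|\E s_j|\le\kappa$ for every unit.
\item[(R2)] \emph{Rank.} $\sigma_{\min}(\W^1)\ge1/\kappa$. For $\ell\ge2$, $\sigma_{\min}(\W^\ell_S)\ge1/\kappa$ whenever $|S|\ge\alpha k_{\ell-1}$.
\item[(R3)] \emph{Activity.} $\Pr[s_j\ge1/\kappa]\ge\sqrt\alpha+1/\kappa$ for every unit in layers $1,\dots,L-1$.
\item[(R4)] \emph{Influence.} $|\E[\partial F/\partial s_j]|\ge1/\kappa$ for every unit.
\end{itemize}
\end{definition}

Conditions (R2) and (R3) ensure that, on a typical input, the active units of a layer can steer the next layer in any direction.

\paragraph{Noisy Labels.}
Our main result recovers every regular network of constant depth.

\medskip\noindent\textbf{Theorem \ref{thm:main}} (informal)\textbf{.}
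\textit{For constant $L$ and $\kappa$, all weights and biases of an $(\alpha,\kappa)$-regular network can be recovered to error $\eps$ with $\poly(d,m,\sigma,1/\eps)$ examples and time, provided $k\ge C\log(p/\eps)$.}
\medskip

We know of no earlier published polynomial time algorithm that recovers, from random examples, a dense ReLU network with non-random weights and two or more hidden layers of growing width.

\paragraph{Noiseless Labels.}
Without noise, the number of examples does not depend on the accuracy, and we obtain exact recovery as in \cite{BJW}.

\medskip\noindent\textbf{Theorem \ref{thm:exact}} (informal)\textbf{.}
\textit{If $\sigma=0$ and $k\ge C\log p$, then $\poly(d,m)$ examples and $\poly(d,m)\cdot B$ arithmetic operations give the weights to $B$ bits. Rational weights are recovered exactly, up to permutation and positive scaling.}

\paragraph{Scope of the Conditions.}
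Appendix \ref{sec:examples} proves three facts about Definition \ref{def:regular}.
\begin{itemize}
\item For two hidden layers, (R4) is automatic if $\U$ is well conditioned with full column rank and no column of $\W^2$ is short.
\item At every constant depth, most networks with centered units whose widths shrink by a factor of five per layer are regular.
\item Regularity survives an adversarial change of constant spectral norm in every matrix, with the biases adjusted to keep the means $\E s_j$. So the class contains networks with large entries and strongly correlated units, unlike a typical random network.
\end{itemize}

The conditions are restrictive in other respects. Condition (R2) makes the network \emph{pyramidal}, meaning that the widths decrease geometrically. Conditions (R1) and (R4) force $m$ and $k_L$ to be at least a constant fraction of $k_1$, so scalar labels are not covered. The degree of our polynomials grows rapidly with $L$ and $\kappa$, whereas the two-layer algorithm of \cite{BJW} is polynomial in the condition numbers.

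\subsection{Related Work}

\paragraph{One Hidden Layer.}
Moment and tensor methods recover non-degenerate networks with one hidden layer \cite{JSA,ZSJ,GLM,ATV}. Vector-valued labels are studied in \cite{BJW} and by Ge, Kuditipudi, Li and Wang \cite{GKLW}. Positive combinations of ReLUs were recently shown to be learnable in polynomial time with no conditioning assumption \cite{DDWZ,Zheng}. The algorithm of \cite{DDWZ} builds a coarse list of candidates, refines it and prunes it. Ours follows the same outline, with a different method for each step.

\paragraph{Deep Networks from Random Examples.}
Chen, Klivans and Meka \cite{CKM} learn deep ReLU networks in time exponential in the number of units. Daniely, Srebro and Vardi \cite{DSVb} predict the output of a random constant-depth network in time $d^{\poly(1/\eps)}$, without finding its weights. Arora et al.\ \cite{ABGM} treat sparse random generative networks. Goel and Panigrahy \cite{GP} recover the lowest layer when its thresholds are $\Omega(\sqrt{\log d})$. Nichani, Damian and Lee \cite{NDL} analyze how three-layer networks learn a nonlinear feature.

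\paragraph{Queries and Identifiability.}
A learner that chooses its inputs can search for a point where one unit switches and measure the jump of the gradient there \cite{RK,CJM,DG}. The same geometry underlies identifiability theorems \cite{PL,GM}. We use these jumps as well. The difficulty is that random examples in high dimension are far apart, so we only have access to averages.

\paragraph{Hardness.}
Under cryptographic assumptions, networks with two hidden layers cannot be learned in polynomial time from Gaussian examples \cite{DV,CGKM}. With three ReLU layers this remains true when all weight matrices have smallest singular value at least $1/\poly(d)$ \cite{DSVa}.

\subsection{Our Techniques}

Call $\tau_j=\one[s_j>0]$ the \emph{gate} of unit $j$, and the surface $\{s_j=0\}$ its \emph{kink}. Once the lower layers are known, the kink is a hyperplane in known features. We locate it through the jump of the Jacobian of $F$. We begin with only constant accuracy, so we must show that the other $\Theta(k)$ kinks do not hide this jump, with bounds that are independent of the dimension.

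\paragraph{Preserving Sign Patterns.}
By (R2), a layer can be steered using only those units of the previous layer that are well above zero. Repeating this down to the input gives a vector field that moves $s_j$ and changes no other gate. Integration by parts along this field treats every function of the other gates as a constant, however discontinuous it is. It follows that averages of the Jacobian over $\{s_j=t\}$ are H\"older continuous in $t$, except for the jump due to unit $j$. Proving regularity of a density by integrating by parts along a lifted field is the basic method of Malliavin calculus \cite{Nualart}. Our contribution is a lift that preserves the sign pattern.

\paragraph{Guessing a Test Function.}
To measure the jump we would average the Jacobian against a function of the unknown $s_j$. We instead average it against a random polynomial of constant degree. With inverse polynomial probability the two averages are close in spectral norm. This is the Gaussian shift proof of the dual Sudakov inequality \cite{LT}, and it is related to Gaussian rounding in tensor decomposition \cite{MSS}.

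\paragraph{Refining and Pruning.}
We improve a candidate by least squares on a thin band around its kink, in the spirit of localization for halfspaces \cite{ABL}. A false candidate might follow a piece of a kink from a higher layer. We show that this would force a fixed set of $\Omega(k)$ units to be active together, which is exponentially unlikely.

\subsection{Roadmap}
Section \ref{sec:kink} studies averages over a single kink. Section \ref{sec:noisy} gives the algorithm and proves Theorem \ref{thm:main}. Section \ref{sec:exact} proves Theorem \ref{thm:exact}. Appendix \ref{sec:examples} gives examples of regular networks.

\subsection{Preliminaries}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for matrix norms, and $\|\cdot\|_r$ for the $L^r$ norm under the Gaussian measure $\gamma$. Let $\clip(t)=\min\{1,f(t)\}$. We work in the real RAM model.

The positive constants $c,C$ depend only on $L$ and $\kappa$ and may change from line to line. We assume that $k$ exceeds a large constant. All exceptional probabilities are bounded by $\nu=e^{-ck}$. The hypothesis $k\ge C\log(p/\eps)$ makes $\nu$ smaller than any fixed power of $\eps/p$ that we need.

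Derivatives of the network are defined by the chain rule with $f'(t)=\one[t>0]$, and they agree with the true derivatives almost everywhere. Let $\D^\ell$ be the diagonal matrix of gates of layer $\ell$, let $\J=\partial F/\partial x$, and let $B_j=\partial F/\partial h_j\in\R^m$. All Jacobians between layers have spectral norm at most $C$. Since $\J$ is affine in each gate,
\begin{equation}\label{eq:jump}
\J=\J^0_j+\tau_jB_j(\nabla s_j)^T ,
\end{equation}
where $\J^0_j$, $B_j$ and $\nabla s_j$ depend only on gates other than $\tau_j$.

A \emph{test function} is a locally Lipschitz $q:\R^d\to\R$ such that $q$ and $\nabla q$ grow at most polynomially. Set $\|q\|_*=\|q\|_{3/2}+\|\nabla q\|_{3/2}$. For a vector field $X$, let $\partial_Xq=X\cdot\nabla q$ and $\delta(X)=x\cdot X-\mathrm{div}\,X$. Gaussian integration by parts reads $\E[\partial_Xq]=\E[q\,\delta(X)]$. We also use the following standard facts \cite{BLM,Nualart}.
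\begin{itemize}
\item[(G1)] If $q$ is $K$-Lipschitz, then $\Pr[|q-\E q|>t]\le2e^{-t^2/2K^2}$.
\item[(G2)] Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$. Then $\|q-\Pi_Dq\|_2\le\|\nabla q\|_2/\sqrt{D+1}$ and $\|\nabla(q-\Pi_Dq)\|_2\le\|\nabla q\|_2$. If $q$ has degree at most $D$, then $\|q\|_r+\|\nabla q\|_r\le C_{r,D}\|q\|_2$.
\item[(G3)] If $\Pr[A]\le\pi<1$, then $\E[q^2\one_A]\le(2\|\nabla q\|_2^2+\|q\|_2^2)/\log(1/\pi)$. This is the logarithmic Sobolev inequality combined with the variational formula for entropy, applied to $\one_A\log(1/\pi)$.
\item[(G4)] \cite[Theorem 1.5]{Tropp} For fixed $d_1\times d_2$ matrices $\G_i$ and independent standard Gaussians $\xi_i$, we have $\Pr[\|\sum_i\xi_i\G_i\|_\op\ge t]\le(d_1+d_2)e^{-t^2/2V}$. Here $V$ is the larger of $\|\sum_i\G_i\G_i^T\|_\op$ and $\|\sum_i\G_i^T\G_i\|_\op$.
\end{itemize}

\section{Averaging over a Single Kink}\label{sec:kink}

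In this section we define averages over the level sets of one unit and bound them from above and below. Only (R1)--(R3) are used.

\subsection{Vector Fields that Preserve Sign Patterns}

Let $\theta=1/(2\kappa)$. For each unit $i$ define two soft gates,
\[
\psi_i=\clip(s_i/\theta),\qquad \chi_i=\clip(s_i/\theta-1).
\]
Thus $\psi_i$ varies only on $[0,\theta]$, and $\chi_i$ vanishes unless $s_i>\theta$. We regard the input as layer $0$, with $s^0=x$ and with all of its gates and soft gates equal to $1$.

Let $N_\ell$ be the average of $\chi_i$ over layer $\ell$, and define the cutoff
\[
\omega(x)=\prod_{1\le\ell<L}\clip\big(4\kappa(N_\ell-\alpha)-1\big).
\]
The function $N_\ell$ is $C/\sqrt{k_\ell}$-Lipschitz, and $\E N_\ell\ge\alpha+1/\kappa$ by (R3). So $\omega$ is $C$-Lipschitz, and $\Pr[\omega\ne1]\le\nu$ by (G1).

Where $\omega>0$, each layer $1\le\ell<L$ has at least $(\alpha+\frac1{8\kappa})k_\ell\ge\alpha k_\ell+1$ units with $\chi_i\ge\frac1{8\kappa}$. Let $\boldsymbol\chi^\ell$ be the diagonal matrix of the $\chi_i$ in layer $\ell$. By (R2), on $\{\omega>0\}$,
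\begin{equation}\label{eq:rank}
\sigma_{\min}(\partial s^\ell/\partial x)\ge\kappa^{-L}\quad(\ell\le L),\qquad
\W^{\ell+1}\boldsymbol\chi^\ell(\W^{\ell+1})^T\succeq c\,\mathbb I\quad(\ell<L).
\end{equation}
For $\ell\ge1$ the second bound still holds if one entry of $\boldsymbol\chi^\ell$ is set to zero. On $\{\omega>0\}$ we can therefore define a right inverse of $\W^{\ell+1}$ by
\[
\mathbf P^\ell=\boldsymbol\chi^\ell(\W^{\ell+1})^T\big(\W^{\ell+1}\boldsymbol\chi^\ell(\W^{\ell+1})^T\big)^{-1}.
\]
Call a locally Lipschitz vector-valued function $v$ \emph{tame} if $|v|\le C$ and $\|\nabla v\|_F\le C$. The Frobenius norm here is what makes our bounds independent of the dimension.

\begin{lemma}[Lifting]\label{lem:lift}
Let $v$ take values in the space of layer $\ell$ and be tame on $\{\omega>0\}$. Its \emph{lift} $X=\omega\,\mathbf P^0\cdots\mathbf P^{\ell-1}v$ is tame on $\R^d$ and satisfies $\partial_Xs^\ell=\omega v$. For every hidden unit $i$ below layer $\ell$, we have $\partial_Xs_i=0$ wherever $s_i\le\theta$.
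\end{lemma}
\begin{proof}
Suppose $u$ is tame. Then
\[
\nabla(\boldsymbol\chi u)=\boldsymbol\chi\nabla u+\diag(\chi_i'u_i)\,\nabla s ,
\]
and the last term has Frobenius norm at most $|u|\,\|\nabla s\|_\op/\theta$. So $\boldsymbol\chi u$ is tame. If $u'=(\W\boldsymbol\chi\W^T)^{-1}u$, then
\[
\nabla u'=(\W\boldsymbol\chi\W^T)^{-1}\big(\nabla u-\W\diag(\chi_i'(\W^Tu')_i)\,\nabla s\big),
\]
so $u'$ is tame by \eqref{eq:rank}. Hence each $\mathbf P^r$ preserves tameness on $\{\omega>0\}$. Multiplying by $\omega$ gives a tame field on $\R^d$.

We claim that $\partial_Xs^r=\omega\,\mathbf P^r\cdots\mathbf P^{\ell-1}v$ for $r\le\ell$. This is the definition of $X$ when $r=0$. For $1\le r<\ell$ the vector on the right is supported on units with $s_i>\theta$, so it also equals $\partial_Xh^r$. Multiplying by $\W^{r+1}$ gives the claim for $r+1$.
\end{proof}

The next lemma is a simple case of the Gaussian change of variables formula \cite{UZ}.

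\begin{lemma}\label{lem:div}
If $X$ is tame, then $\E e^{c|\delta(X)|}\le2$. Consequently $\E[|\delta(X)|\one_A]\le C\pi\log(e/\pi)$ whenever $\Pr[A]\le\pi\le1$.
\end{lemma}
\begin{proof}
Take $\lambda=\pm c$ so that $\|\lambda\nabla X\|_F\le1/2$ and $|\lambda X|\le1/2$. The map $x\mapsto x+\lambda X$ is a bi-Lipschitz bijection, so
\[
1=\E\big[\det(\mathbb I+\lambda\nabla X)\,e^{-\lambda x\cdot X-\lambda^2|X|^2/2}\big].
\]
For $\|\M\|_F\le1/2$ we have $\log\det(\mathbb I+\M)\ge\mathrm{tr}\,\M-\|\M\|_F^2$. Hence $\E e^{-\lambda\delta(X)}\le e^{3/8}$ for both signs of $\lambda$, which gives the first claim after decreasing $c$. The second is Jensen's inequality conditioned on $A$.
\end{proof}

\subsection{Slices}

Fix a unit $j$ in layer $\ell$ and write $s=s_j$. A function is \emph{frozen} (for $j$) if it is a bounded Borel function of the vector $(\min\{s_i,\theta\})_{i\ne j}$, where $i$ ranges over all other hidden units. An event is frozen if its indicator is. The other gates, the other $\psi_i$, and the entries of $\J_j^0$, $B_j$ and $\nabla s$ are all frozen.

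\begin{lemma}[Slices]\label{lem:slice}
Let $Z$ be frozen and $q$ a test function. The image of the measure $\omega Zq\,\gamma$ under $s$ has a continuous density, which we denote by $t\mapsto\slice{Zq}_t$. There is a function $\bar\delta\ge0$, not depending on $Z$ or $q$, with $\E e^{c\bar\delta}\le2$ and
\begin{equation}\label{eq:slice}
|\slice{Zq}_t-\slice{Zq}_{t'}|\le\E\big[\,|Z|\,(|q|+|\nabla q|)\,\bar\delta\,\one[t\le s\le t']\big]
\end{equation}
for all $-\infty\le t<t'\le\infty$, where $\slice{Zq}_{\pm\infty}=0$.
\end{lemma}
\begin{proof}
Let $X^-$ be the lift of $e_j$. If $\ell=L$, let $X^+=X^-$. Otherwise let $X^+$ be the lift of $v=e_j-\mathbf P'\W^{\ell+1}e_j$, where $\mathbf P'$ is $\mathbf P^\ell$ with $\chi_j$ set to zero. Both fields satisfy $\partial_{X^\pm}s=\omega$. Neither moves another unit $i$ in layers $1,\dots,\ell$ that has $s_i\le\theta$.

On $\{s<0\}$ we have $\partial_{X^-}h^\ell=0$. On $\{s>0\}$, for $\ell<L$, we have $\partial_{X^+}s^{\ell+1}=\omega\W^{\ell+1}v=0$. In both cases the higher layers do not move. Thus the vector $(\min\{s_i,\theta\})_{i\ne j}$ has derivative zero along $X^\pm$ on $\{\pm s>0\}$.

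Let $Q$ be a test function that vanishes outside $\{\pm s>0\}$. If $Z$ is a smooth compactly supported function of that vector, integration by parts gives
\[
\E[Z\,\partial_{X^\pm}Q]=\E[ZQ\,\delta(X^\pm)].
\]
Both sides integrate $Z$ against a finite signed measure, so the identity holds for every frozen $Z$.

Take $Q=q\int_0^{s}\zeta$, where $\zeta$ is continuous and compactly supported in one open half-line. Since $\delta(qX)=q\,\delta(X)-\partial_Xq$, Fubini's theorem shows that the density is
\begin{equation}\label{eq:formula}
\slice{Zq}_t=\begin{cases}\ \ \E[Z\,\one[s>t]\,\delta(qX^+)]&t>0,\\-\E[Z\,\one[s<t]\,\delta(qX^-)]&t<0.\end{cases}
\end{equation}
By \eqref{eq:rank}, $\nabla s\ne0$ on $\{\omega>0\}$, so every set $\{s=t,\ \omega>0\}$ is null. Also $\delta(qX^\pm)=0$ almost everywhere on $\{\omega=0\}$. Hence there is no atom at $0$, and \eqref{eq:formula} is continuous on each half-line and has one-sided limits at $0$.

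For smooth $Z$, the product $Zq$ is itself a test function. The field $X^-$ alone then gives the density $\E[\one[s>t]\,\delta(ZqX^-)]$, which is continuous on all of $\R$. So the two limits agree for smooth $Z$. They are again integrals of $Z$ against signed measures, so they agree for every frozen $Z$. Finally, \eqref{eq:slice} follows from \eqref{eq:formula} and Lemma \ref{lem:div}, with $\bar\delta=|\delta(X^+)|+|\delta(X^-)|+C$.
\end{proof}

We extend $\slice{\cdot}_t$ linearly to finite sums of products $Zq$, and entrywise to matrices. It is nonnegative on functions that are nonnegative on $\{\omega>0\}$, so it satisfies the Cauchy--Schwarz inequality. Also $\slice{sZq}_0=0$. H\"older's inequality in \eqref{eq:slice} gives, for every interval $I$,
\begin{gather}
\slice{|Z|}_t\le C\|Z\|_2,\qquad|\slice{Zq}_t|\le C\|Z\|_\infty\|q\|_*,\qquad\Pr[s\in I]\le C|I|+\nu,\label{eq:upper}\\
|\slice{Zq}_t-\slice{Zq}_0|\le C\|Z\|_\infty\|q\|_*\,(|t|+\nu)^{1/4}.\label{eq:holder}
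\end{gather}
The exponents used for \eqref{eq:holder} are $3/2$, $12$ and $4$. We next prove a lower bound: a frozen event of constant probability has constant mass on the kink.

\begin{lemma}\label{lem:lower}
For every $\pi>0$ there is $c_\pi>0$ such that $\slice{\one_A}_t\ge c_\pi$ for all $|t|\le1$ and all frozen events $A$ with $\Pr[A]\ge\pi$.
\end{lemma}
\begin{proof}
Let $Y(r)=\nu+\slice{\one_A}_t+\int_{t-r}^{t+r}\slice{\one_A}_u\,du$. Then $\Pr[A,\ |s-t|\le r]\le Y(r)$. By \eqref{eq:slice} and the exponential moment of $\bar\delta$, as long as $Y\le1$,
\[
Y'(r)=\slice{\one_A}_{t+r}+\slice{\one_A}_{t-r}\le CY\log(e/Y).
\]
So $\log\log(e/Y)$ decreases at rate at most $C$. By (R1) and (G1), $Y$ reaches $\pi/2$ at some $r$ bounded in terms of $\pi,L,\kappa$. Hence $Y(0)=\nu+\slice{\one_A}_t$ is at least a constant depending on these, and $\nu$ is negligible.
\end{proof}

\subsection{The Features are Non-Degenerate on a Kink}

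Fix $a\in\R^m$ with $|a|\le1$, and let $\beta^\ell=(\partial F/\partial h^\ell)^Ta$. This vector is discontinuous, but it has a good Lipschitz approximation.

\begin{lemma}\label{lem:soft}
For every $\zeta>0$ there is $K_\zeta$, depending only on $\zeta,L,\kappa$, with the following property. Each $\beta^\ell$ has a Lipschitz approximation $\tilde\beta^\ell$ such that
\[
|\tilde\beta^\ell|\le C,\qquad\|\nabla\tilde\beta^\ell\|_F\le K_\zeta,\qquad\E|\beta^\ell-\tilde\beta^\ell|^2\le\zeta,
\]
and whose entries are frozen for every unit of layer $\ell$.
\end{lemma}
\begin{proof}
We have $\beta^L=\U^Ta$ and $\beta^{\ell-1}=(\W^\ell)^T\D^\ell\beta^\ell$. Set $\tilde\beta^L=\beta^L$ and $\tilde\beta^{\ell-1}=(\W^\ell)^T\tilde\D\tilde\beta^\ell$, where $\tilde\D=\diag(\clip(s_i/t))$ and $t\le\theta$ is chosen for each layer. Then
\[
\|\beta^{\ell-1}-\tilde\beta^{\ell-1}\|_2\le\kappa\|\beta^\ell-\tilde\beta^\ell\|_2+\kappa\Big(\sum_i\E\big[(\tilde\beta_i^\ell)^2\one[0<s_i<t]\big]\Big)^{1/2}.
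\]
By downward induction we can make the first term as small as we like, with $\|\nabla\tilde\beta^\ell\|_F\le K$ for a constant $K$. By (G3) and \eqref{eq:upper}, the sum is at most $(2K^2+C)/\log(1/(Ct+\nu))$. This is small for a small constant $t$. Finally, $\|\nabla\tilde\beta^{\ell-1}\|_F\le\kappa K+C/t$ by the calculation in Lemma \ref{lem:lift}.
\end{proof}

For our fixed unit $j$, write $w=w_j$, $\beta=a\cdot B_j$ and $\tilde\beta=\tilde\beta^\ell_j$. Since $\beta-\tilde\beta$ is frozen, \eqref{eq:upper} gives
\begin{equation}\label{eq:softslice}
\slice{(\beta-\tilde\beta)^2}_0\le C\sqrt\zeta .
\end{equation}
Let $g=h^{\ell-1}$ be the features that the unit sees, and let $\HH=\partial g/\partial x$. Define
\[
\bar g=(g-\E g,\,1),\qquad\bar w=\bar w_j=(w,\,\E s),\qquad\text{so that}\quad s=\bar w\cdot\bar g .
\]
For any $v$, the function $v\cdot\bar g$ is $C|v|$-Lipschitz and has mean at most $|v|$ in absolute value. So all its moments are controlled by (G1). Fix a smooth bump $\Lambda:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\bar\Lambda(t)=\int_0^t\Lambda$.

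\begin{lemma}\label{lem:nondeg}
Suppose $\E\beta^2\ge c_0>0$. There are $c_1>0$ and $D$, depending only on $c_0,L,\kappa$, such that for all $v$:
\begin{enumerate}
\item[(a)] $\slice{\beta^2\HH\HH^T}_0\succeq c_1\mathbb I$;
\item[(b)] $\slice{\beta^2(v\cdot\bar g)^2}_0\ge c_1\,\dist(v,\R\bar w)^2$;
\item[(c)] some polynomial $q$ of degree at most $D$ with $\|q\|_2=1$ has $\slice{\beta|\nabla s|^2(v\cdot\bar g)q}_0\ge c_1\,\dist(v,\R\bar w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof constants may depend on $c_0$. We first show that, for all $i,i'$ in layer $\ell-1$,
\begin{equation}\label{eq:coactive}
\slice{\beta^2\psi_i\psi_{i'}}_0\ge c .
\end{equation}
The event $A=\{\beta^2\ge c_0/2\}$ has probability at least $c$, and it depends only on gates above layer $\ell$. If $\ell=1$, apply Lemma \ref{lem:lower} to unit $j$. Otherwise apply it to unit $i$ and integrate over $t\in[\theta,1]$. This gives $\Pr[A,\ s_i\ge\theta]\ge c$. If $i'\ne i$, the new event is frozen for $i'$, so in the same way $\Pr[A,\ s_i\ge\theta,\ s_{i'}\ge\theta]\ge c$. That event is frozen for $j$, and one more application gives \eqref{eq:coactive}.

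(a) By \eqref{eq:rank}, $|\HH^Tu|^2\ge c\sum_i\psi_i^2u_i^2$ on $\{\omega>0\}$. Now use \eqref{eq:coactive}.

(b) Adding a multiple of $\bar w$ to $v$ changes neither side. So we may assume that $v=(u,u_0)$ is a unit vector with $u\perp w$, and it suffices to bound the left side below by a constant. It is at least $\frac12u_0^2\slice{\beta^2}_0-C|u|^2$, which settles the case where $|u|$ is below a small constant. Assume then that $|u|\ge c$.

Let $\Psi=\diag(\psi_i)$ on layer $\ell-1$, and let $X$ be the lift of $(w^T\Psi w)\Psi u-(w^T\Psi u)\Psi w$. This vector is supported on active units, so
\[
\partial_Xs=0,\qquad\partial_X(v\cdot\bar g)=\omega V,\qquad\text{where}\quad V=\tfrac12\sum_{i,i'}\psi_i\psi_{i'}(u_iw_{i'}-u_{i'}w_i)^2 .
\]
The function $V$ is frozen and lies in $[0,1]$. By \eqref{eq:coactive}, $\slice{\beta^2V}_0\ge c|u|^2\ge c$.

For a small constant $t$, integrate $t\,\bar\Lambda(v\cdot\bar g/t)\,\Lambda(s/t^8)$ by parts along $X$. Lemma \ref{lem:div} and \eqref{eq:upper} give
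\[
\E\big[\omega V\Lambda(v\cdot\bar g/t)\,\Lambda(s/t^8)\big]\le Ct^9\log(1/t).
\]
So $\slice{V\Lambda(v\cdot\bar g/t)}_r\le Ct\log(1/t)$ for some $|r|\le t^8$. Since $\|\Lambda(v\cdot\bar g/t)\|_*\le C/t$, the same bound holds at $r=0$ by \eqref{eq:holder}. For small enough $t$ we conclude that
\[
t^{-2}\slice{\beta^2(v\cdot\bar g)^2}_0\ge\slice{\beta^2V(1-\Lambda(v\cdot\bar g/t))}_0\ge c-Ct\log(1/t)\ge c/2 .
\]

(c) We may assume that $v$ is a unit vector orthogonal to $\bar w$. Let $q_1=\tilde\beta\,(v\cdot\bar g)$. We have $|\nabla s|\ge c$ on $\{\omega>0\}$. So (b), \eqref{eq:softslice} and Cauchy--Schwarz give
\[
\slice{\beta|\nabla s|^2(v\cdot\bar g)q_1}_0\ge c-C\zeta^{1/4}\ge c/2
\]
for a small constant $\zeta$. It remains to replace $q_1$ by $\Pi_Dq_1$. Let $e=(v\cdot\bar g)(q_1-\Pi_Dq_1)$. By (G2) and H\"older's inequality, $\E|e|\le C/\sqrt D$ and $\|e\|_*\le C$, with $C$ independent of $D$. Averaging \eqref{eq:holder} over $[0,t]$ gives
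\[
\slice{|e|}_0\le\frac{C}{t\sqrt D}+C(t+\nu)^{1/4}.
\]
Choose $t$ small and then $D$ large. Since $\|\Pi_Dq_1\|_2\le C$, normalizing $\Pi_Dq_1$ gives $q$.
\end{proof}

\section{A Polynomial Time Algorithm for Noisy Labels}\label{sec:noisy}

In this section we recover the layers one at a time, starting from the input. We describe the work on layer $\ell$ as if the lower layers, and hence $\bar g$ and $\HH$, were known exactly. The proof of Theorem \ref{thm:main} accounts for their error. A \emph{candidate} is a vector $v=(u,u_0)$ with $|u|=1$ and $|u_0|\le2\kappa$. To \emph{normalize} a vector means to divide it by the norm of its part $u$.

The labels are used only through the following lemma.

\begin{lemma}\label{lem:access}
Let $Y:\R^d\to\R^d$ be efficiently computable with $\|Y\|_4\le K$, where $K\ge1$. If $\nu\le(\zeta/pK)^C$, then $\poly(p,\sigma,K,1/\zeta)$ examples suffice to estimate $\E[\J Y]$ to error $\zeta$ with probability $1-\zeta$.
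\end{lemma}
\begin{proof}
Given an example $(x',y)$, draw a standard Gaussian $\xi'$ and set
\[
x=\sqrt{1-\lambda^2}\,x'+\lambda\xi',\qquad\xi=\lambda x'-\sqrt{1-\lambda^2}\,\xi'.
\]
Then $x$ and $\xi$ are independent standard Gaussians, and $x'=\sqrt{1-\lambda^2}\,x+\lambda\xi$. Integrating by parts in $\xi$ shows that $y\,(\xi\cdot Y(x))/\lambda$ has mean $\E[\J(x')Y(x)]$. Its variance is $\poly(p,\sigma,K,1/\lambda)$.

The gate of unit $i$ can differ at $x$ and $x'$ only if $|s_i(x)|\le\sqrt\lambda$ or $|s_i(x)-s_i(x')|>\sqrt\lambda$. By \eqref{eq:upper} and Chebyshev's inequality,
\begin{equation}\label{eq:flip}
\Pr[\J(x')\ne\J(x)]\le Cp^2(\sqrt\lambda+\nu).
\end{equation}
Take $\lambda=(\zeta/pK)^C$ and average over the examples.
\end{proof}

\subsection{Finding a Coarse List}

\begin{lemma}[Guessing a Test Function]\label{lem:guess}
Fix constants $K,\eta>0$. Let $\G(x)$ be a matrix with at most $p$ rows and columns and $\|\G(x)\|_\op\le C$. From its Hermite coefficients up to a constant degree, one can sample a matrix $\widehat\G$ in polynomial time with the following property. For every $q$ with $\|q\|_2+\|\nabla q\|_2\le K$,
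\[
\Pr\big[\|\widehat\G-\E[\G q]\|_\op\le\eta\big]\ge p^{-O(1)},
\]
where the exponent depends on $K,\eta,C$.
\end{lemma}
\begin{proof}
By (G2) there is a constant $D'$ with $\|\E[\G(q-\Pi_{D'}q)]\|_\op\le\eta/2$. Let $(H_i)$ be the orthonormal Hermite polynomials of degree at most $D'$. Put $\G_i=\E[\G H_i]$ and $\hat q_i=\E[qH_i]$.

Bessel's inequality gives $\sum_i|\G_iu|^2\le\E|\G u|^2\le C|u|^2$, and likewise for the transposes. By (G4), the symmetric set $A=\{\xi:\|\sum_i\xi_i\G_i\|_\op\le C\sqrt{\log p}\}$ has Gaussian measure at least $1/2$. Let $R=2C\sqrt{\log p}/\eta$, and output $\widehat\G=R^{-1}\sum_i\xi_i\G_i$ for a standard Gaussian $\xi$. This succeeds if $\xi\in A+R\hat q$. By the symmetry of $A$, that event has probability
\[
e^{-R^2|\hat q|^2/2}\,\E[\one_A(\xi)\cosh(R\hat q\cdot\xi)]\ge\tfrac12e^{-R^2K^2/2}=p^{-O(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:list}
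There is $c_0>0$, depending only on $L$ and $\kappa$, such that the following holds for every constant $\eta>0$. In polynomial time one can compute a list of pairs $(a,v)$, where $|a|\le1$ and $v$ is a candidate. With probability $1-p^{-2}$, for every unit $j$ of layer $\ell$ the list contains a pair with
\[
|v-\bar w_j|\le\eta\qquad\text{and}\qquad\E(a\cdot B_j)^2\ge c_0 .
\]
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small, and it suffices to achieve error $C\eta$. Fix $j$. Since $\partial F/\partial s_j=\tau_jB_j$, condition (R4) gives a unit vector $a_*$ such that $\beta=a_*\cdot B_j$ has $\E\beta^2\ge\kappa^{-2}$. Define
\[
\M=\slice{\beta B_jw^T\HH\HH^T}_0,\qquad\N=\slice{\beta^2\HH\HH^T}_0 .
\]
Then $a_*^T\M=w^T\N$. We have $\N\succeq c\,\mathbb I$ by Lemma \ref{lem:nondeg}(a), and $\|\M\|_F\le C$ by \eqref{eq:upper}.

Let $\Lambda_1$ be an odd Lipschitz function supported in $[-1,1]$, nonnegative on $[0,1]$, with $\int_0^1\Lambda_1=1$. Set
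\[
q_1=\tilde\beta\,\Lambda_1(s/t)/t,\qquad q_2=\tilde\beta^2\,|\Lambda_1(s/t)|/(2t).
\]
By \eqref{eq:jump} and $\nabla s=\HH^Tw$, up to an error $C\nu/t$ we have
\[
\E[\J\HH^Tq_1]=\int\Lambda_1(r)\,\slice{\tilde\beta\,\J_j^0\HH^T+\one[r>0]\,\tilde\beta B_jw^T\HH\HH^T}_{tr}\,dr .
\]
Everything inside the slice is frozen. By \eqref{eq:holder}, moving the slice to $0$ costs $C(t+\nu)^{1/4}$ in spectral norm. The first term then integrates to zero. By \eqref{eq:softslice}, the second is within $C\zeta^{1/4}$ of $\M$. So $\|\E[\J\HH^Tq_1]-\M\|_\op\le\eta$ for small constants $t$ and $\zeta$. In the same way $\|\E[\HH\HH^Tq_2]-\N\|_\op\le\eta$.

The functions $q_1,q_2$ and their gradients are bounded by a constant depending on $\eta$. Apply Lemma \ref{lem:guess} independently to $\J\HH^T$ and $\HH\HH^T$. Their Hermite coefficients can be estimated to inverse polynomial accuracy, by Lemma \ref{lem:access} and by simulation. With probability $1-p^{-2}$, polynomially many draws contain, for every $j$, a pair $(\widehat\M,\widehat\N)$ within $3\eta$ of $(\M,\N)$.

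For each draw, let $a$ range over an $\eta$-net of the unit ball in the span of the top $\lceil\eta^{-2}\rceil$ left singular vectors of $\widehat\M$. This net has constant size. For a good draw the other singular values are at most $C\eta$, because $\|\M\|_F\le C$. So the net point nearest to the projection of $a_*$ has $|a^T\widehat\M-w^T\N|\le C\eta$. Then $u^T=a^T\widehat\M\widehat\N^{-1}$ is within $C\eta$ of $w^T$. We list $(a,(u/|u|,u_0))$ for every $u_0$ in an $\eta$-grid of $[-\kappa,\kappa]$, skipping any choice for which this is undefined.

Finally, the good $a$ satisfies
\[
c\le|a^T\M|\le C\slice{(a\cdot B_j)^2}_0^{1/2}\le C\big(\E(a\cdot B_j)^2\big)^{1/4},
\]
with constants independent of $\eta$. This defines $c_0$.
\end{proof}

\subsection{Refining a Candidate}

From now on $c_0$ is the constant of Lemma \ref{lem:list}, and $c_1,D$ are the corresponding constants of Lemma \ref{lem:nondeg}. Fix a pair $(a,v_0)$ and a band width $\rho$. Write $\phi=a\cdot F$ and $\hat s=v_0\cdot\bar g$. For polynomials $q$ of degree at most $D$, define the bilinear form
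\[
T(v,q)=-\E\Big[\nabla\phi\cdot\nabla\big(\Lambda(\hat s/\rho)\,(v\cdot\bar g)\,q\big)\Big].
\]
Let $\T=\T(a,v_0,\rho)$ be its matrix in the Hermite basis, so that $|\T v|=\max_{\|q\|_2=1}T(v,q)$. Lemma \ref{lem:access} estimates $\T$ to any inverse polynomial accuracy in $p/\rho$. We always have $\rho\ge(\eps/p)^C$, so $\nu$ is negligible against powers of $\rho$.

\begin{lemma}\label{lem:refine}
There is a constant $\eta_0>0$ with the following property. Suppose $\E(a\cdot B_j)^2\ge c_0$ and $|v_0-\bar w_j|\le\eta\le\eta_0$, and let $\rho=\eta^{9/10}$. Then:
\begin{enumerate}
\item[(a)] $|\T v|\ge c_1|v|/2$ for all $v\perp v_0$;
\item[(b)] the minimizer of $|\T v|$ over $v\in v_0+v_0^\perp$, once normalized, is within $\eta/2$ of $\bar w_j$.
\end{enumerate}
Both statements remain true if $\T$ is perturbed by $\rho^{5/4}$ in spectral norm.
\end{lemma}
\begin{proof}
Let $Y=(v_0-\bar w)\cdot\bar g/\rho$, so that $\hat s/\rho=s/\rho+Y$. Its Lipschitz constant and the absolute value of its mean are at most $C\eta/\rho\le C$. Let $q'$ be a test function with $\|q'\|_4+\|\nabla q'\|_4\le C$. For $n\in\{0,1\}$ put
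\[
G(t,x)=(t/\rho)^n\,\Lambda(t/\rho+Y(x))\,q'(x).
\]
We claim that
\begin{equation}\label{eq:local}
-\E\big[\nabla\phi\cdot\nabla\big(G(s,x)\big)\big]=\slice{\beta|\nabla s|^2G(0,\cdot)}_0\pm C\rho^{1/4}.
\end{equation}

We have $\nabla(G(s,x))=\partial_tG\,\nabla s+\nabla_xG$. The term $\nabla_xG$ vanishes unless $|s|\le\rho(2+|Y|)$. This event has probability at most $C\sqrt\rho$, by \eqref{eq:upper} and (G1). On it, $|\nabla_xG|\le C(2+|Y|)(|q'|+|\nabla q'|)$. By Cauchy--Schwarz this term contributes at most $C\rho^{1/4}$.

In the other term we insert the factor $\omega$, at a cost of $C\sqrt\nu/\rho$. By \eqref{eq:jump}, $\nabla\phi\cdot\nabla s=Z+\tau_j\beta|\nabla s|^2$, where $Z$ is frozen and $|Z|\le C$. Therefore
\[
\E\big[\omega\,(\nabla\phi\cdot\nabla s)\,\partial_tG(s,x)\big]=\int\slice{(Z+\one[t>0]\,\beta|\nabla s|^2)\,\partial_tG(t,\cdot)}_t\,dt .
\]
(For integrands that are step functions of $t$ this is the definition of the slices. It extends to $\partial_tG$, which is Lipschitz in $t$.)

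The function $\partial_tG(t,\cdot)$ vanishes unless $|Y|\ge|t|/\rho-2$, so $\|\partial_tG(t,\cdot)\|_*\le(C/\rho)e^{-ct^2/\rho^2}$. By \eqref{eq:holder}, replacing $\slice{\cdot}_t$ with $\slice{\cdot}_0$ changes the integral by at most $C\rho^{1/4}$. By \eqref{eq:formula} and Fubini's theorem, we may then integrate inside the slice. Since $\int_\R\partial_tG\,dt=0$ and $\int_0^\infty\partial_tG\,dt=-G(0,\cdot)$, we obtain \eqref{eq:local}.

Let $q$ have degree at most $D$ and $\|q\|_2=1$. Apply \eqref{eq:local} with $n=1$ and $q'=q$. Then $G(0,\cdot)=0$, so
\[
|\T\bar w|\le C\rho^{5/4}.
\]
Next take $n=0$ and $q'=(v\cdot\bar g)q$ for a unit vector $v$. Since $0\le1-\Lambda(Y)\le Y^2$,
\[
T(v,q)=\slice{\beta|\nabla s|^2(v\cdot\bar g)q}_0\pm C\big(\rho^{1/4}+(\eta/\rho)^2\big).
\]
If $v\perp v_0$, then $\dist(v,\R\bar w)\ge1-C\eta$. Lemma \ref{lem:nondeg}(c) now gives (a) for small $\eta_0$.

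The space $v_0+v_0^\perp$ contains a multiple $\mu\bar w$ with $\mu=1\pm C\eta$. The minimizer $v$ satisfies $|\T(v-\mu\bar w)|\le2|\T\mu\bar w|$, and $v-\mu\bar w\perp v_0$. By (a), $|v-\mu\bar w|\le C\rho^{5/4}=C\eta^{9/8}$. This gives (b) for small $\eta_0$. A perturbation of size $\rho^{5/4}$ changes only the constants $C$.
\end{proof}

\subsection{Pruning False Candidates}

We now prove a converse to Lemma \ref{lem:refine}(a). For $\ell\ge2$, call a candidate $(u,u_0)$ \emph{spread} if every set of at least $\alpha k_{\ell-1}$ coordinates of $u$ has norm at least $1/(2\kappa)$. This can be checked by sorting. By (R2), candidates close to a true unit are spread. For $\ell=1$ every candidate counts as spread.

\begin{lemma}\label{lem:prune}
Let $\rho\le p^{-C}$ for a large enough $C$. Let $|a|\le1$ and let $v_0$ be a spread candidate. If $|\T v|\ge c_1|v|/8$ for all $v\perp v_0$, then $v_0$ is within $p^{C}\rho$ of $\bar w_j$ or $-\bar w_j$ for some unit $j$ of layer $\ell$.
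\end{lemma}
\begin{proof}
Write $v_0=(u,u_0)$. Set $t=\rho^{1/4}$, $\lambda=\rho^8$ and $r=Cp\lambda$. The constant in $r$ is chosen so that no pre-activation differs by more than $r$ at $x$ and $x'=\sqrt{1-\lambda^2}\,x+\lambda\xi$ when $|x|,|\xi|\le p$. Call a hidden unit $j$ \emph{parallel} at $x$ if $|s_j|\le r$ and $\dist(\nabla\hat s,\R\nabla s_j)<t$.

\medskip\noindent\emph{Step 1: Outside an event of probability $C\sqrt\nu$, no unit is parallel, except possibly one fixed unit $j_0$ of layer $\ell$.}

Restrict to inputs with $\omega=1$. Let $X$ be the lift of $\boldsymbol\chi^{\ell-1}u$. Since $v_0$ is spread, $\partial_X\hat s=\sum_i\chi_iu_i^2\ge c$. A unit $j$ below layer $\ell$ with $|s_j|\le r$ has $\partial_Xs_j=0$, so it is not parallel. Integrating $2\rho\,\bar\Lambda(\hat s/2\rho)$ by parts along $X$ also gives
\begin{equation}\label{eq:band}
\Pr[|\hat s|\le2\rho]\le C\rho .
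\end{equation}

Suppose that a unit $j$ in layer $\ell$ or higher is parallel at $x$. By \eqref{eq:rank}, some multiple $z$ of $\partial s_j/\partial s^\ell$ satisfies
\[
|\D^{\ell-1}(u-(\W^\ell)^Tz)|\le Ct .
\]
Call $z$ a \emph{witness} at $x$. Since $v_0$ is spread, $|z|\ge c$.

Call two inputs \emph{compatible} if $\ell=1$, or if at least $\alpha k_{\ell-1}$ units of layer $\ell-1$ are active at both. By (R2), witnesses at compatible inputs are within $Ct$ of each other. For independent inputs $x,x''$, the average of $\chi_i(x)\chi_i(x'')$ over that layer has mean at least $\alpha+\kappa^{-2}$, by (R3). So by (G1) they are compatible with probability at least $1-\nu$.

If the inputs with a witness have probability at most $\sqrt\nu$, we are done. Otherwise, by Markov's inequality, one of them is compatible with all but a $\sqrt\nu$ fraction of inputs. Let $z^0$ be its witness, and let $I=\{i:|z^0_i|>\sqrt t\}$. Consider a witness $z$ at a compatible input, so that $|z-z^0|\le Ct$.
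\begin{itemize}
\item If $z$ comes from a unit $j$ of layer $\ell$, it is a multiple of $e_j$. Then $I=\{j\}$, which determines $j_0$.
\item If $z$ comes from a higher layer, then $z=\D^\ell(\W^{\ell+1})^Tz'$ with $|z'|\ge c$. By (R2), fewer than $\alpha k_\ell$ coordinates of $(\W^{\ell+1})^Tz'$ are below $|z'|/(\kappa\sqrt{k_\ell})$ in absolute value. At least $(\alpha+\frac1{2\kappa})k_\ell$ units of layer $\ell$ are active. So $z$ has at least $k_\ell/(2\kappa)$ coordinates of size at least $c/\sqrt p$, and hence $|I|\ge k_\ell/(2\kappa)$. Moreover $z_i\ne0$ for $i\in I$, so every unit of the fixed set $I$ is active.
\end{itemize}
The average of $\clip(-s_i/\theta)$ over $i\in I$ has mean at least $c$ by Lemma \ref{lem:lower}, and it is $C/\sqrt{|I|}$-Lipschitz. It vanishes in the second case, which therefore has probability at most $\nu$.

\medskip\noindent\emph{Step 2: For every unit $j\ne j_0$,}
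\begin{equation}\label{eq:cross}
\Pr\big[|s_j|\le r,\ |\hat s|\le2\rho,\ |x|\le p\big]\le Cp\,r\rho^{1/8}.
\end{equation}

For another unit $i$, the event $\{|s_i|\le t\}$ is frozen for $j$. So \eqref{eq:upper} gives $\Pr[|s_j|\le r,\ |s_i|\le t]\le Cr\sqrt t$. Remove these events for all $i\ne j$, and remove the exceptional event of Step 1.

Fix a pattern of gates, and let $A$ be the part of the remaining event that has this pattern. On the set of inputs with this pattern, $\hat s$ and $s_j$ are affine. If $A$ is nonempty, there is a unit vector $e\perp\nabla s_j$ with $e\cdot\nabla\hat s\ge t$. Translate a point of $A$ along $e$ by a distance of at most $ct$. No other unit changes sign and $s_j$ does not move, so the pattern is preserved. The Gaussian density changes by at most a factor of two.

The translates of $A$ by multiples of $5\rho/t$ are disjoint, since the values of $\hat s$ on them are. There are at least $ct^2/\rho$ such translates, and all lie in $\{|s_j|\le r\}$. Summing over patterns, the remaining event has probability at most $C(\rho/t^2)\Pr[|s_j|\le r]\le Cr\sqrt\rho$. This proves \eqref{eq:cross}.

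\medskip\noindent\emph{Step 3: Only $j_0$ contributes to $\T$.}

Let $\phi_\lambda(x)=\E_\xi\,\phi(x')$. Let $Q=\Lambda(\hat s/\rho)(v\cdot\bar g)q$, where $q$ has degree at most $D$ and $\|q\|_2=1$. By \eqref{eq:flip}, $\|\nabla\phi_\lambda-\nabla\phi\|_2\le Cp\rho^2$. Also $\|\nabla Q\|_2\le C|v|/\rho$. Integration by parts gives
\[
T(v,q)=\E\big[Q\,(\Delta\phi_\lambda-x\cdot\nabla\phi_\lambda)\big]\pm Cp\rho|v| .
\]
Inputs with $|x|>p$ have probability at most $\nu$ and contribute negligibly. On the others, $|q|$ and $|\bar g|$ are at most $p^C$. By \eqref{eq:band}, the term $x\cdot\nabla\phi_\lambda$ contributes at most $p^C\rho|v|$. Next,
\[
\Delta\phi_\lambda(x)=\frac{1-\lambda^2}{\lambda}\,\E_\xi\big[\xi\cdot(\nabla\phi(x')-\nabla\phi(x))\big].
\]
This is always at most $Cp^2/r$ in absolute value. If $|x|\le p$ and all units have $|s_j|>r$, the two gradients agree unless $|\xi|>p$, and the expression is negligible. Summing over the units and using \eqref{eq:cross} and \eqref{eq:upper}, we get
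\[
|\T v|\le p^C\rho^{1/8}|v|+p^C\sup\big\{|v\cdot\bar g|:\ |s_{j_0}|\le r,\ |\hat s|\le2\rho\big\}.
\]
The last term is absent if there is no $j_0$. The first is at most $c_1|v|/16$, so the hypothesis implies that $j_0$ exists.

Take $v=\bar w_{j_0}-\mu v_0$ with $\mu$ chosen so that $v\perp v_0$. Then $|\mu|\le C$ and $v\cdot\bar g=s_{j_0}-\mu\hat s$, so the supremum is at most $C\rho$. Hence $|v|\le p^C\rho$. Since $\bar w_{j_0}$ and $v_0$ are both normalized, $|\mu|=1\pm p^C\rho$.
\end{proof}

\subsection{Recovering the Signs and Completing the Analysis}

The lemmas above determine each unit up to sign. To find the signs we use the fact that an inactive unit has no effect on the output. For a unit $j$ of layer $\ell$, let $Y_j=(\partial s^\ell/\partial x)^\dagger e_j$ when $\sigma_{\min}(\partial s^\ell/\partial x)\ge\kappa^{-L}/2$, and let $Y_j=0$ otherwise. By \eqref{eq:rank},
\begin{equation}\label{eq:sign}
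\J Y_j=\partial F/\partial s_j=\tau_jB_j\qquad\text{on }\{\omega>0\}.
\end{equation}
Negating rows of $\W^\ell$ changes $Y_j$ at most by a sign.

\begin{mdframed}[frametitle={Algorithm 1: DeepNeuralNet},frametitlerule=true]
\texttt{Input:} examples, and the parameters $L,\alpha,\kappa,\sigma,\eps$.

\noindent Set $\eps_L=(\eps/p)^C$ and $\eps_{\ell-1}=(\eps_\ell/p)^C$. For $\ell=1,\dots,L$:
\begin{enumerate}
\item Compute $\bar g$ and $\HH$ from the layers found so far. Build the list of Lemma \ref{lem:list} with $\eta=\eta_0$.
\item While $\rho=\eta^{9/10}$ exceeds $p^{-C}\eps_\ell$: in each pair $(a,v_0)$, replace $v_0$ by the normalized minimizer of $|\T v|$ over $v_0+v_0^\perp$, and then halve $\eta$. Discard a pair if this does not give a unique candidate.
\item At the final $\rho$, keep the spread candidates with $|\T v|\ge c_1|v|/4$ for all $v\perp v_0$. Group them by closeness up to sign, and keep one from each group.
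\item Let $\hat s_j$ be the resulting pre-activations. Negate $\hat s_j$ if $|\E[\J Y_j\one[\hat s_j>0]]|<1/(2\kappa)$. Read off $\W^\ell$ and $b^\ell$.
\end{enumerate}
Finally, for each unit $j$ of layer $L$, set column $j$ of $\U$ to $\E[\J Y_j]/\Pr[s_j>0]$.

\noindent\texttt{Output:} all $\W^\ell$, $b^\ell$ and $\U$.
\end{mdframed}

\begin{theorem}\label{thm:main}
For all $L$ and $\kappa$ there is a constant $C$ such that the following holds. Let $F$ be an $(\alpha,\kappa)$-regular network with $L$ hidden layers, let $0<\eps<1$, and suppose $k\ge C\log(p/\eps)$. Then Algorithm 1 uses $(p(1+\sigma)/\eps)^C$ examples and time. With probability at least $1-1/p$, after a permutation of the units in each layer, its output satisfies
\[
\|\widehat\U-\U\|_F+\sum_{\ell=1}^L\big(\|\widehat\W^\ell-\W^\ell\|_F+|\hat b^\ell-b^\ell|\big)\le\eps .
\]
\end{theorem}
\begin{proof}
First suppose that the layers below $\ell$ are known exactly. By Lemma \ref{lem:list}, every unit of layer $\ell$ has a pair that meets the hypotheses of Lemma \ref{lem:refine}. By that lemma, the pair continues to meet them through the $O(\log(p/\eps_\ell))$ rounds of Step 2, and it passes Step 3.

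Conversely, by Lemma \ref{lem:prune}, every candidate that passes is within $p^C\rho$ of some $\pm\bar w_j$. Distinct units have $|w_j\pm w_i|\ge1/\kappa$ by (R2). So the groups in Step 3 correspond exactly to the units.

By \eqref{eq:sign} and (R4), $|\E[\J Y_j\one[s_j>0]]|\ge1/\kappa-C\nu$, while $|\E[\J Y_j\one[s_j<0]]|\le C\nu$. So Step 4 chooses the right signs. Since $b_j=\E s_j-w_j\cdot\E g$, layer $\ell$ is recovered to error $\eps_\ell$. In the last layer $B_j=\U e_j$, and $\Pr[s_j>0]\ge c$ by Lemma \ref{lem:lower}. So \eqref{eq:sign} also justifies the formula for $\U$.

It remains to account for estimation errors. The work on layer $\ell$ needs at most $(p/\eps_\ell)^C$ expectations, each to accuracy $(\eps_\ell/p)^C$. Each has the form $\E[\J Y]$ or $\E[Y]$, where $Y$ is built from $\bar g$, $\HH$, $\Lambda$ and Hermite polynomials of constant degree. We estimate each from fresh samples, using Lemma \ref{lem:access} or simulation, and take a union bound.

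Suppose the lower parameters and $\E g$ are known to error $\eps'$. By \eqref{eq:upper}, all estimated gates are correct and $|x|\le p$, except with probability $p^C(\eps'+\nu)$. On this event each $Y$ changes by at most $(p/\eps_\ell)^C\eps'$. The complement contributes at most $(p/\eps_\ell)^C\sqrt{\eps'+\nu}$, by Cauchy--Schwarz. So accuracy $\eps_{\ell-1}=(\eps_\ell/p)^C$ in the lower layers suffices.

The same argument covers $Y_j$ and the indicators in the last two steps, because the pseudo-inverse is Lipschitz on matrices satisfying \eqref{eq:rank}. Since $L$ is constant, every $\eps_\ell$ is at least $(\eps/p)^C$, and the total cost is as stated.
\end{proof}

\section{A Polynomial Time Exact Algorithm for Noiseless Labels}\label{sec:exact}

In this section $\sigma=0$. We follow the plan of \cite{BJW}: approximate weights reveal the exact sign pattern on a smaller sample, and the sign pattern removes the non-linearity. For a deep network the remaining equations are multilinear rather than linear. We show that they are well conditioned near the solution.

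Collect all weights and biases into a vector $z$. For a direction $\dot z$, let $\dot F(x)$ be the derivative of $F(x)$ in that direction. Rescaling a unit does not change $F$, so some directions must be excluded.

\begin{lemma}\label{lem:jacobian}
Suppose $k\ge C\log p$. If $|\dot z|=1$ and $|\dot w_j\cdot w_j|\le|\dot w_j|/2$ for every unit $j$, then $\E|\dot F|^2\ge p^{-C}$.
\end{lemma}
\begin{proof}
For a unit $j$ with features $g_j$, write $\dot w_j\cdot g_j+\dot b_j=v_j\cdot\bar g_j$. Then
\[
\dot F=\dot\U h^L+\sum_j\tau_jB_j\,(v_j\cdot\bar g_j).
\]
The hypothesis gives $|\dot w_j-\mu w_j|^2\ge(|\dot w_j|^2+\mu^2)/2$ for all $\mu$. Since $|\E s_j|\le\kappa$, it follows that $\dist(v_j,\R\bar w_j)\ge c|v_j|$.

Let $e_\ell$ be the largest $|v_j|$ in layer $\ell$, and let $e_{L+1}$ be the largest absolute entry of $\dot\U$. Choose $\ell$ to maximize $p^{-3\ell}e_\ell$. Then $e_\ell\ge p^{-C}$, and $e_{\ell'}\le p^{-3}e_\ell$ for all $\ell'<\ell$.

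Suppose $\ell=L+1$. Let $u$ be a row of $\dot\U$ with $|u_j|=e_\ell$, and let $X$ be the lift of the $j$-th coordinate vector of layer $L$. Then $\E[(u\cdot h^L)\,\delta(X)]=u_j\,\E[\omega\tau_j]$. Lemmas \ref{lem:div} and \ref{lem:lower} give $\|u\cdot h^L\|_2\ge ce_\ell$. The other terms of $\dot F$ have total norm at most $Cp^{-2}e_\ell$.

Suppose $\ell\le L$. Take a unit $j$ of layer $\ell$ with $|v_j|=e_\ell$, and by (R4) a unit vector $a$ such that $\beta=a\cdot B_j$ has $\E\beta^2\ge\kappa^{-2}$. Collecting the terms that contain $\tau_j$ gives
\[
a\cdot\dot F=A+\tau_j\beta\dot s_j,\qquad\dot s_j=v_j\cdot\bar g_j+\sum_{i\text{ below layer }\ell}\frac{\partial s_j}{\partial s_i}\,(v_i\cdot\bar g_i).
\]
Here $A$ and $\dot s_j$ are sums of at most $Cp$ products of a frozen function and an affine function of some layer, all with moments at most $p^C$. By Lemma \ref{lem:nondeg}(b) and \eqref{eq:upper},
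\[
\slice{\beta^2\dot s_j^2}_0^{1/2}\ge ce_\ell-Cp^{-2}e_\ell\ge p^{-C}.
\]
So one of $\slice{A^2}_0$ and $\slice{(A+\beta\dot s_j)^2}_0$ is at least $p^{-C}$. By \eqref{eq:holder}, it stays above half that value on an interval of length $p^{-C}$ on each side of $0$. Integrate over the negative side in the first case and the positive side in the second. This gives $\E(a\cdot\dot F)^2\ge p^{-C}$.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $L$ and $\kappa$ there is a constant $C$ such that the following holds. Let $F$ be an $(\alpha,\kappa)$-regular network with $L$ hidden layers and $k\ge C\log p$. Given $p^C$ noiseless examples, with probability at least $1-2/p$, for every $B\ge1$ one can compute all weights and biases to error $2^{-B}$ in $p^CB$ arithmetic operations. If the parameters are $B$-bit rationals in some positive scaling of the units, they are recovered exactly, up to permutation and positive scaling.
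\end{theorem}
\begin{proof}
Run Algorithm 1 with an inverse polynomial $\eps$, chosen below, to get $\hat z$. Let $\mathcal L$ be the affine space of parameter vectors whose rows satisfy $w\cdot\hat w_j=1$ for each unit $j$. Rescaling the true units layer by layer, by factors $1\pm C\eps$, gives a point $z^*\in\mathcal L$ that computes $F$ and has $|z^*-\hat z|\le p^C\eps$. Every unit direction parallel to $\mathcal L$ satisfies the hypothesis of Lemma \ref{lem:jacobian}.

Draw $n=p^C$ fresh examples, with $n$ independent of $\eps$. By Chebyshev's inequality, the empirical version of the quadratic form $\E|\dot F|^2$ is close to its mean in Frobenius norm. So it satisfies the bound of Lemma \ref{lem:jacobian} up to a factor of two. Except with probability $np^C(\eps+\nu)$, these inputs all have $|x|\le p$, and $\hat z$ predicts all of their gates correctly.

Let $\Phi(z)$ be the vector of outputs on these examples with the gates fixed to their predicted values, divided by $\sqrt n$. It is a polynomial map, and the labels give $\Phi(z^*)$. Its second derivatives are at most $p^C$ within distance $1$ of $z^*$. Let $\M$ be its derivative at $\hat z$, restricted to the directions of $\mathcal L$. For small enough $\eps$, $\M$ is injective with $\|\M^\dagger\|_\op\le p^C$. Starting from $\hat z$, iterate
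\[
z\leftarrow z-\M^\dagger\big(\Phi(z)-\Phi(z^*)\big).
\]
If $|z-z^*|\le|\hat z-z^*|$, the derivative of $\Phi$ between $z$ and $z^*$ is within $p^C\eps$ of its value at $\hat z$. So one step multiplies $|z-z^*|$ by at most $p^C\eps$. None of these exponents depends on $\eps$. We can therefore fix $\eps=1/\poly(p)$ so that this factor is at most $1/2$ and the failure probability is as stated. After $B+O(\log p)$ steps we rescale the rows to unit norm.

For rational parameters, rescale instead, layer by layer, so that the largest entry of each row has absolute value $1$. Relative to the rational scaling, each scale factor is a product of at most $L$ reciprocals of weights. So the rescaled parameters are rationals with $O(LB)$ bits. Compute them to a suitable precision $2^{-O(LB)}$ and round by continued fractions.
\end{proof}

\appendix
\section{Examples of Regular Networks}\label{sec:examples}

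Increasing $\kappa$ weakens each of (R1)--(R4). Recall also that Section \ref{sec:kink} does not use (R4).

\subsection{Two Hidden Layers}

\begin{proposition}
Let $L=2$ and assume (R1)--(R3). Suppose $|\U u|\ge|u|/\kappa$ for all $u$, and every column of $\W^2$ has norm at least $1/\kappa$. Then the network is $(\alpha,C)$-regular.
\end{proposition}
\begin{proof}
Let $i$ be a unit of layer $1$ and $j$ a unit of layer $2$. Applying Lemma \ref{lem:lower} first to $i$ and then to $j$ gives $\E[\tau_i\tau_j]\ge c$. Now
\[
\E[\partial F/\partial s_j]=\E[\tau_j]\,\U e_j,\qquad\E[\partial F/\partial s_i]=\U\big(\W^2_{ji}\,\E[\tau_i\tau_j]\big)_j ,
\]
and both vectors have norm at least $c$.
\end{proof}

\subsection{Existence at Every Depth}

Matrices satisfying (R2) are known as numerically erasure-robust frames, and random matrices are the standard examples \cite{FM}.

\begin{proposition}
Fix $L$ and $\mu>0$. Suppose $k_1\le d/2$, $k_\ell\le k_{\ell-1}/5$ for $\ell\ge2$, and $\min\{k_L,m\}\ge\mu k_1$. Draw the rows $w_j$ independently and uniformly from the unit sphere, and the entries of $\U$ independently from $\mathcal N(0,1/m)$. Choose each bias so that $s_j$ has median zero. Then, for large $k$, the network is $(0.22,\kappa)$-regular with probability $1-e^{-ck}$, where $\kappa$ and $c$ depend only on $L$ and $\mu$.
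\end{proposition}
\begin{proof}
In this proof constants depend on $L$ and $\mu$. Up to row scalings in $[1/2,2]$, each $\W^\ell$ is a Gaussian matrix $\G$ with $n$ columns and entries of variance $1/n$. Standard singular value bounds give the spectral norms and $\sigma_{\min}(\W^1)\ge c$. By (G1), $|\E s_j|\le C$.

Let $\ell\ge2$. For a fixed set $S$ of $\lceil0.22n\rceil$ columns and a fixed unit vector $u$, we have $\Pr[|\G_S^Tu|\le t]\le(Ct)^{0.22n}$. Take a union bound over at most $2^n$ sets and a $(t/C)$-net of size $(C/t)^{n/5}$. For a small constant $t$ this proves (R2).

We prove (R3) by induction on the layer. If it holds below layer $\ell$, then \eqref{eq:upper} applies to the network truncated at layer $\ell$. So every unit of that layer has $\Pr[s_j\ge c]\ge0.49>\sqrt{0.22}+0.02$.

For (R4), fix a unit $j$ and let $y^\ell=\partial h^\ell/\partial s_j$. In the layer of $j$, $|\E y^\ell|=\Pr[s_j>0]\ge0.49$. Suppose $|\E y^\ell|\ge c$, and condition on layers $1,\dots,\ell$. The coordinates of $\E y^{\ell+1}$ are independent copies of
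\[
\varphi(w)=\E_x[\tau_w\,(w\cdot y^\ell)],
\]
where $\tau_w$ is the gate of the centered unit with row $w$. Negating $w$ negates its pre-activation $s$, so $\tau_w+\tau_{-w}=1$ unless $s=0$. Almost surely $w$ has no zero entry. Then $\nabla s\ne0$ outside an event of probability $\nu$ by \eqref{eq:rank}, and so $\Pr_x[s=0]\le\nu$. Hence
\[
\varphi(w)-\varphi(-w)=w\cdot\E y^\ell\pm C\nu .
\]
With probability at least $1/2$ we have $|w\cdot\E y^\ell|\ge|\E y^\ell|/(2\sqrt{k_\ell})$. By symmetry, $|\varphi(w)|\ge c/\sqrt{k_\ell}$ with probability at least $1/4$. A Chernoff bound gives $|\E y^{\ell+1}|\ge c$ with probability $1-e^{-ck}$. Finally $|\U\,\E y^L|\ge|\E y^L|/2$ with probability $1-e^{-cm}$. A union bound over the at most $Ck$ units completes the proof.
\end{proof}

\subsection{Adversarial Perturbations}

\begin{proposition}
For all $L$ and $\kappa$ there is $\eta>0$ such that the following holds for large $k$. Let a network be $(\alpha,\kappa)$-regular. Let a second network, marked with primes, have the same widths and unit rows. Suppose that $\|\W'^\ell-\W^\ell\|_\op$, $\|\U'-\U\|_\op$ and $|\E s_j'-\E s_j|$ are all at most $\eta$. Then the second network is $(\alpha,2\kappa)$-regular.
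\end{proposition}
\begin{proof}
Conditions (R1) and (R2) are immediate. Below, ``small'' means less than any prescribed constant once $\eta$ is small enough and $k$ large enough, in terms of $L$ and $\kappa$.

Let $\beta^\ell$ be the gradient with respect to $h^\ell$ of $a\cdot F$, or of a higher pre-activation $s_j$. In the second case we view $s_j$ as the output of a truncated network. By Lemma \ref{lem:soft} and (G3), $\sum_i\E[(\beta^\ell_i)^2\one_{A_i}]$ is small whenever all $\Pr[A_i]$ are small. Dropping the layer index from the matrices,
\[
\beta^{\ell-1}-\beta'^{\ell-1}=(\W-\W')^T\D\beta^\ell+\W'^T(\D-\D')\beta^\ell+\W'^T\D'(\beta^\ell-\beta'^\ell).
\]
So the gradients in the two networks are close in $L^2$, provided $\Pr[\tau_i\ne\tau_i']$ is small for each gate involved.

Now use induction on the layer. If the gates below unit $j$ rarely differ, then $\|\nabla s_j-\nabla s_j'\|_2$ is small. By (G2) with $D=0$, so is $\|s_j-s_j'\|_2$. By \eqref{eq:upper}, so is $\Pr[\tau_j\ne\tau_j']$. Closeness of $s_j$ and $s_j'$ gives (R3). Closeness of $\tau_j\,a\cdot B_j$ and $\tau_j'\,a\cdot B_j'$, with $a$ the direction of $\E[\tau_jB_j]$, gives (R4).
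\end{proof}

\end{document}
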